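# Privacy Limits of Randomized Matrix Multiplication in Spatial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the bilateral privacy-preserving framework of Wang *et al.*, a requester hides its tasks on a $k\times k$ grid by multiplying all of them with one secret matrix $R^TR$. The platform is meant to learn only the column of each task. The distribution of $R$ is left unspecified, and we ask how much privacy the best distribution can give. We assume uniformly placed tasks that occupy $t\ge2$ rows. If $R$ has a density, the platform recovers every location. If $R$ may depend on the tasks, the best achievable bound on the posterior probability of a single location is exactly $1/(k-t+1)$, so the claimed level $1/k$ is unattainable. Moreover, hiding each task forces the tasks to be correlated. When every single posterior is at most $1/(k-w)$, where $t-1\le w\le k-1$, the best bound for the whole placement is $k^{-1}(t/w)^{t-1}$, up to a factor $e^{O(t)}$. One family of masks, built from Hilbert matrices, attains both bounds. Finally, if $R$ is drawn independently of the locations, the optimal min-entropy leakage is $\Theta(\ln t)$ for the row of one task and, for fixed $t$, $\Theta(\ln\ln k)$ for the rows of all tasks.

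**Index Terms**—Spatial crowdsourcing, requester privacy, randomized matrix multiplication, positive definite matrices, information leakage.

## 1 Introduction

A spatial crowdsourcing platform needs location information from requesters as well as workers, and neither side may trust it. Wang *et al.* [1] protect both sides without a third party. Workers use randomized response, and the requester uses Randomized Matrix Multiplication (RMM). In RMM, the requester draws one invertible matrix $R$ and multiplies the transposed indicator matrix of each task by the *mask* $G=R^TR$.

For a task in cell $(x,y)$, this upload consists of the column $y$ and the $x$-th row of $G$, without the label $x$. Theorem 1 of [1] states that the posterior probability of the cell is $1/k$. Its proof treats the uploaded row as uninformative, and no distribution of $R$ is specified. This paper asks: *how well can the rows of a positive definite matrix hide their own indices, if we may choose its distribution?*

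The first challenge is to *bound the privacy of all masks at once*. Generic masks are easy to break, but a designed mask can have many equal entries and need not have a visible diagonal. We use the fact that the true indices solve an assignment problem defined by the uploads.

The second challenge is to *relate the privacy of one task to that of all tasks*. Each pair of uploads defines a ranking of the grid rows. We show that two well-hidden tasks must be close in this ranking on average, and we count the placements with this property.

The third challenge is to *handle masks drawn without looking at the tasks*, as in [1]. The tasks are then a random sample of the rows of a fixed matrix, which gives the platform more information.

Our contributions are as follows. All of them assume a uniform prior, one shared mask, and $t\ge 2$ occupied rows.

- We show that masks with a density reveal every location (Theorem 1). Over all masks, the optimal single-task posterior bound is exactly $1/(k-t+1)$ (Theorems 2 and 5). Thus the guarantee stated in [1] fails for every distribution of $R$.
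- We determine the trade-off between single-task and joint privacy over all masks, up to a factor $e^{O(t)}$ (Theorem 6).
- For masks independent of the locations, we prove that the optimal min-entropy leakage about one task's row is $\Theta(\ln t)$, uniformly in $k\ge t$ (Theorems 3 and 7).
- For the same class of masks and fixed $t$, we prove that the optimal min-entropy leakage about all rows is $\Theta(\ln\ln k)$ (Theorems 4 and 8).

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 designs the masks, and Section 5 proves the lower bounds. Section 6 evaluates the formulas, and Section 7 concludes.

## 2 Related Work

**Requester Privacy:** RMM [1] extends the matrix technique of Ni *et al.* [2] and is evaluated in the privacy model of Jin *et al.* [3]. Cryptographic schemes such as that of Zhao *et al.* [4] protect both sides under different assumptions. We know of no earlier work that optimizes the distribution of the RMM mask.

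**Matrix Masking:** Wong *et al.* [5] used secret invertible matrices for nearest-neighbor search, and Yao *et al.* [6] attacked that approach. The closest work to ours is by Hu *et al.* [7]. They show that multiplication by a Wishart matrix, without additive noise, can be differentially private for vector queries but not for matrix queries. Our Theorem 1 is an elementary observation of the same kind. Cohen *et al.* [8] describe the posteriors produced by additive low-rank masks over finite fields. These works analyze specified distributions, whereas our main bounds range over all distributions.

**Leakage Measures and Optimal Assignments:** The worst-case posterior-to-prior ratio is known as pointwise maximal leakage [9]. Our average measures are min-entropy leakages [10]. Lemma 1 below is folklore, and the families of optimal assignments that it produces are studied as matching fields [11]. Lemma 2 is a form of the substitutes property of the assignment problem [12]. The proof of Theorem 7 considers the set on which one potential exceeds another, a device from the uniqueness theory of monotone maps [13].

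## 3 System Model and Problem Formulation

### 3.1 System Model

Write $[k]=\{1,\dots,k\}$ and $(k)_t=k(k-1)\cdots(k-t+1)$. The requester has $n$ labeled tasks in distinct cells of a $k\times k$ grid. For a task at $(x,y)$ it uploads

$$(e_xe_y^T)^TR^TR=e_y\,(e_x^TG). \tag{1}$$

By Cholesky factorization, the possible masks $G$ are exactly the symmetric positive definite matrices.

The rows of $G$ are nonzero and distinct. Hence the platform learns the column of every task and which tasks share a row. Let $t$ be the number of occupied rows. We keep one task from each occupied row and number these tasks $1,\dots,t$. What remains secret is the tuple $x=(x_1,\dots,x_t)$ of their distinct row *indices*. What remains observed is the $t\times k$ matrix

$$M_{aj}=G_{x_aj}. \tag{2}$$

The matching test of [1] multiplies (1) by $fe_{x'}e_{y'}^T$, where $f>0$ is the estimated coverage of cell $(x',y')$. It accepts if the product $fG_{xx'}e_ye_{y'}^T$ is nonzero and symmetric. If $G$ has no zero entry, this happens exactly when $y=y'$. All masks designed below have positive entries, so they lead to the same worker selection as a generic mask.

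### 3.2 Privacy Model

The platform is honest but curious and knows how the mask is generated. The prior is uniform over placements, so each task has prior $1/k^2$ on each cell, as in [1]. We condition throughout on the columns and on which tasks share a row. Then $x$ is uniform over the $(k)_t$ tuples of distinct indices.

**Definition 1** ($\epsilon$-Privacy [1])**.** *A mask gives $\epsilon$-Privacy if, almost surely, the posterior probability of every location of every task is at most $e^\epsilon$ times its prior probability.*

Define
$$\alpha_a(M)=\max_j\Pr[x_a=j\mid M],\qquad \beta(M)=\max_z\Pr[x=z\mid M].$$

**Definition 2** (Row leakage)**.** *The worst-case single-task and joint leakages are*
$$\eta=\ln\big(k\operatorname{ess\,sup}\max_a\alpha_a\big),\qquad \Lambda=\ln\big((k)_t\operatorname{ess\,sup}\beta\big).$$
*The corresponding min-entropy leakages are*
$$\bar\eta=\ln\big(k\max_a\mathbb E\alpha_a\big),\qquad \bar\Lambda=\ln\big((k)_t\,\mathbb E\beta\big).$$

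Here $\mathbb E\alpha_a$ and $\mathbb E\beta$ are the best probabilities of guessing $x_a$ and $x$. Clearly $\bar\eta\le\eta$ and $\bar\Lambda\le\Lambda$. Definition 1 requires $\epsilon\ge\ln k+\eta$, so the claim of [1] amounts to $\eta=0$.

**Definition 3** (Oblivious mask)**.** *A mask is oblivious if $G$ is independent of $x$. Its distribution may depend on $k$ and $t$.*

The requester generates the mask locally, so a general mask may also depend on $x$.

### 3.3 Problem Formulation

**Problem** [Optimal RMM mask]: Given $k$ and $t$, find the smallest single-task leakage, and the smallest joint leakage compatible with a given single-task leakage. Then determine how the optimal leakages change when the mask must be oblivious.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Mask Design

### 4.1 Generic Masks

**Theorem 1.** *Let $t\ge2$. If $R$ has a density on $\mathbb R^{k\times k}$, the platform recovers $x$ almost surely with $O(tk^2)$ comparisons.*

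*Proof.* Fix $a\ne1$. The entries $G_{pq}=\sum_lR_{lp}R_{lq}$ are distinct polynomials for distinct multisets $\{p,q\}$. Hence $G_{x_1j}-G_{x_ai}$ is the zero polynomial only when $(i,j)=(x_1,x_a)$. A nonzero polynomial vanishes with probability zero. So $(x_1,x_a)$ is almost surely the only pair $(i,j)$ with $M_{1j}=M_{ai}$. □

A private mask must therefore contain many deliberate equalities.

### 4.2 The Sliding Hilbert Mask

Algorithm 1 groups the indices into blocks of size $h$ and puts the tasks in consecutive blocks. Sliding all tasks by the same number of blocks leaves the uploads unchanged.

**Algorithm 1** Sliding Hilbert Mask (SHM)

*Input:* indices $x$, integer block size $1\le h\le k/t$. *Output:* mask $G$.

1. Set $N=\lfloor k/h\rfloor$ and draw $\sigma$ uniformly from $\{0,\dots,N-t\}$.
2. Draw $\phi:[k]\to[N+1]$ uniformly among the maps that take each value in $[N]$ exactly $h$ times and satisfy $\phi(x_a)=\sigma+a$ for all $a$.
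3. Set $G_{ij}=1/(k+\phi(i)+\phi(j)-\sigma)$.
4. Add $1$ to $G_{ii}$ for each $i\notin\{x_1,\dots,x_t\}$.

**Theorem 2.** *SHM outputs a positive definite mask, and every outcome satisfies*
$$\alpha_a=\frac1{(N-t+1)h}\ \text{ for all }a,\qquad \beta=\frac1{(N-t+1)h^t}. \tag{3}$$

*Proof.* For $v\in\mathbb R^k$,
$$v^TGv=\int_0^1\Big(\sum_iv_iu^{\phi(i)}\Big)^2u^{k-\sigma-1}\,du+\sum_{i\notin\{x_1,\dots,x_t\}}v_i^2 .$$
If this is zero, then $v$ is supported on the task indices. Their exponents $\phi(x_a)$ are distinct, so $v=0$.

The observation is $M_{aj}=1/(k+a+\phi(j))$, which is equivalent to $\phi$. The number of admissible maps in line 2 does not depend on $(x,\sigma)$, so all admissible triples $(x,\sigma,\phi)$ are equally likely. Given $\phi$, the shift $\sigma$ is therefore uniform. Given also $\sigma$, the $x_a$ are independent and uniform in the blocks $\phi^{-1}(\sigma+a)$. This gives (3). □

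### 4.3 Oblivious Masks

An oblivious mask with finitely many possible values has no worst-case single-task privacy. Indeed, the largest entry that it can ever contain occurs only on the diagonal. With positive probability this entry is uploaded and exposes a task. We therefore design oblivious masks for the average measures $\bar\eta$ and $\bar\Lambda$.

**Theorem 3.** *The oblivious mask $G_{ij}=1/(i+j+\sigma)$, with $\sigma$ uniform in $[k]$, has $\bar\eta\le\ln(2t)$.*

*Proof.* The mask is the Gram matrix of $u,\dots,u^k$ under the weight $u^{\sigma-1}$ on $[0,1]$, so it is positive definite. The observation is equivalent to $(x_1+\sigma,\dots,x_t+\sigma)$. The pairs $(x,\sigma)$ that give one outcome are equally likely and have different values of $x_a$. Thus $\mathbb E\alpha_a$ is the number of outcomes divided by $k\,(k)_t$.

Each outcome is one of at most $2k$ translates of a tuple with minimum $1$. There are $(t/k)(k)_t$ such tuples. Hence $\mathbb E\alpha_a\le2t/k$. □

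This mask reveals all differences $x_a-x_b$. To hide the whole tuple, Algorithm 2 assigns levels to the indices, so that each task can be mistaken for an index one level higher. Put
$$\mu(\ell,\ell')=\min\{\ell,\ell'\}-\mathbf 1[\ell=\ell'].$$
This function is nondecreasing in each argument.

**Algorithm 2** Layered Mask (LM)

*Input:* $k\ge2$ and $t$. *Output:* mask $G$.

1. Set $L=1+\lceil t\log_2k\rceil$, $\pi(\ell)=2^{-\ell}$ for $1\le\ell<L$, and $\pi(L)=2^{1-L}$.
2. Draw independent levels $\ell_i\sim\pi$ and set $G_{ii}=k^{2\ell_i}$.
3. For each $i<j$, independently draw $s_{ij}$ uniformly from $\{0,\dots,\mu(\ell_i,\ell_j)\}$ and set $G_{ij}=G_{ji}=k^{2s_{ij}}$.

**Theorem 4.** *LM outputs a positive definite oblivious mask with $e^{\bar\Lambda}\le2^tL^{t^2+t}+t$.*

*Proof.* Since $2s_{ij}\le\ell_i+\ell_j-1$, we have $G_{ij}/\sqrt{G_{ii}G_{jj}}\le1/k$ for $i\ne j$. After diagonal scaling, $G$ is strictly diagonally dominant and hence positive definite.

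Some task has level $L$ with probability at most $tk^{-t}$. This event contributes at most $t$ to $e^{\bar\Lambda}$.

Now fix task levels $\lambda\in[L-1]^t$. Given $\lambda$, the columns $M_{\cdot j}$ at non-task indices are independent of the task columns and of each other. Let $q_\lambda$ be their common distribution.

Every possible value of the task column $M_{\cdot x_a}$ can also be produced by a non-task index of level $\lambda_a+1$. Indeed, its $a$-th exponent is $\lambda_a=\mu(\lambda_a,\lambda_a+1)$. For $b\ne a$, its $b$-th exponent is at most $\mu(\lambda_b,\lambda_a)\le\mu(\lambda_b,\lambda_a+1)$. Each exponent has at most $L$ possible values, so
$$q_\lambda(M_{\cdot x_a})\ge\pi(\lambda_a+1)L^{-t}\ge\pi(\lambda_a)/(2L^t).$$
Consequently, for every $x$,
$$\Pr[M,\lambda\mid x]\le(2L^t)^t\prod_{j=1}^kq_\lambda(M_{\cdot j}).$$
The right side does not depend on $x$. The contribution of $\lambda$ to $e^{\bar\Lambda}$ is therefore at most
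$$\sum_M\max_x\Pr[M,\lambda\mid x]\le(2L^t)^t .$$
Summing over fewer than $L^t$ choices of $\lambda$ completes the proof. □

## 5 Performance Analysis

### 5.1 The Exact Single-Task Limit

**Definition 4.** *A tuple $x$ of distinct indices is consistent with $M$ if the matrix $A=(M_{a,x_b})_{a,b\le t}$ is symmetric and positive definite.*

For every mask, the posterior is almost surely supported on consistent tuples. A consistent tuple satisfies
$$d_{ab}:=A_{aa}+A_{bb}-2A_{ab}>0\qquad(a\ne b). \tag{4}$$

**Lemma 1.** *For $D\subseteq[t]$, the restriction of a consistent tuple to $D$ is determined by $M$ and the set $\{x_a:a\in D\}$.*

*Proof.* For a permutation $\tau$ of $D$, with $d_{aa}=0$,
$$\sum_{a\in D}A_{aa}-\sum_{a\in D}A_{a\tau(a)}=\frac12\sum_{a\in D}d_{a\tau(a)}. \tag{5}$$
This is positive unless $\tau$ is the identity. So the restriction is the unique maximum-weight bijection from $D$ to the given set, with weights $M_{aj}$. □

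**Lemma 2.** *Fix a task $a$. Let $g:[t]\setminus\{a\}\to[k]$ be an injection maximizing $\sum_{b\ne a}(M_{b,g(b)}-M_{a,g(b)})$. No consistent tuple has $x_a$ in the image of $g$.*

*Proof.* Suppose that one does. Put $b_0=a$. As long as $x_{b_{i-1}}$ is in the image of $g$, define $b_i$ by $g(b_i)=x_{b_{i-1}}$. Both $g$ and $x$ are injective, and $a$ is outside the domain of $g$. Hence the $b_i$ are distinct, and the process stops at some $m\ge1$ with $x_{b_m}$ outside the image.

Replace $g(b_i)$ by $x_{b_i}$ for $1\le i\le m$. The result is again an injection. The terms from row $a$ telescope, so the objective changes by
$$\sum_{i=0}^mA_{b_ib_i}-\sum_{i=1}^mA_{b_ib_{i-1}}-A_{b_0b_m}.$$
This is positive by (5), contradicting the choice of $g$. □

**Theorem 5.** *Let $1\le t\le k$. Every mask satisfies $\alpha_a\ge1/(k-t+1)$ almost surely, for every $a$. SHM with $h=1$ attains equality. Hence, for $n$ uniformly placed tasks, the best $\epsilon$-Privacy of RMM is*
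$$\epsilon^*=\ln\frac{k^2}{k+1-\min\{n,k\}}. \tag{6}$$

*Proof.* Lemma 2 excludes $t-1$ values of $x_a$, and (3) gives equality for $h=1$. The largest number of occupied rows that has positive probability is $\min\{n,k\}$. □

This attack needs no knowledge of the mask distribution. The platform solves one assignment problem and guesses uniformly among the remaining indices.

### 5.2 The Trade-off Between Single-Task and Joint Privacy

With $h=1$, SHM leaves only $k-t+1$ candidates for the entire tuple. We now show that such a loss is unavoidable.

For $a<b$, rank the indices by increasing $f_{ab}(j)=M_{aj}-M_{bj}$, breaking ties by index. Let $\rho_{ab}(j)\in[k]$ be the rank, and define the *gap*
$$\gamma_{ab}=\rho_{ab}(x_a)-\rho_{ab}(x_b).$$

**Lemma 3.** *(i) A consistent tuple has $\gamma_{ab}\ge1$. (ii) Among any three of its tasks, one lies strictly between the other two in the ranking of those two. (iii) For every mask,*
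$$\mathbb E[\gamma_{ab}\mid M]\le k-\frac1{2\alpha_a}-\frac1{2\alpha_b}. \tag{7}$$

*Proof.* We have $f_{ab}(x_a)-f_{ab}(x_b)=d_{ab}>0$, which gives (i).

For (ii), let $d_{ab}$ be the largest of $d_{ab},d_{ap},d_{bp}$. Then
$$2\big(f_{ab}(x_p)-f_{ab}(x_b)\big)=d_{ab}+d_{bp}-d_{ap}>0,$$
$$2\big(f_{ab}(x_a)-f_{ab}(x_p)\big)=d_{ab}+d_{ap}-d_{bp}>0 .$$

For (iii), let $Z$ be a positive integer random variable with all point probabilities at most $\alpha$. Subtracting an independent uniform variable on $(0,1)$ gives a positive variable with density at most $\alpha$. Hence $\mathbb EZ\ge1/2+1/(2\alpha)$. Apply this to $\rho_{ab}(x_b)$ and to $k+1-\rho_{ab}(x_a)$. □

**Lemma 4.** *For $t\ge2$ and $w>0$, at most $k(Cw/t)^{t-1}$ consistent tuples satisfy $\sum_{a<b}\gamma_{ab}\le t^2w$.*

*Proof.* Put $W=t^2w$. We describe such a tuple in rounds. First specify $x_1$, in $k$ ways. In each round, let $T$ be the set of tasks not yet specified, and put $r=|T|$ and $q=\lceil r/6\rceil$. The round specifies $q$ more tasks.

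Suppose $r\ge2$. For $a<b$ in $T$, let $D_{ab}$ consist of $a$, $b$, and the tasks of $T$ between them in $\rho_{ab}$. By Lemma 3(ii),
$$\sum_{a<b}|D_{ab}|\ge2\binom r2+\binom r3\ge\frac r3\binom r2 .$$
Since $|D_{ab}|\le r$, at least one fifth of the pairs have $|D_{ab}|\ge r/6$. There are at least $r^2/20$ such pairs, so one of them has $\gamma_{ab}\le20W/r^2$. For this pair, choose $D\subseteq D_{ab}$ with $b\in D$ and $|D|=q$.

The round records three things:

- The pair and the set $D$, in at most $r^22^r$ ways.
- The gap $\gamma_{1b}$, in at most $W$ ways. This determines $x_b$.
- The set of indices of the tasks in $D\setminus\{b\}$. These are among the $\lfloor20W/r^2\rfloor$ indices following $x_b$ in $\rho_{ab}$.

By Lemma 1, this determines $x$ on $D$. If $r=1$, we record only the gap between the last task and task $1$.

Using $(q-1)!\ge(q/e)^{q-1}$ and $r\le6q$, the number of choices in a round is at most
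$$r^22^rW\Big(\frac{120eW}{r^3}\Big)^{q-1}\le\Big(\frac{CW}{r^3}\Big)^q=\Big(C\,\frac wt\,\frac{t^3}{r^3}\Big)^q .$$
The sequence of pairs $(r,q)$ depends only on $t$, and the values of $q$ sum to $t-1$. Moreover,
$$\prod_{\text{rounds}}(t/r)^q\le\frac{t^{t-1}}{(t-1)!}\le e^{t-1}.$$
Multiplying over the rounds proves the lemma. □

**Theorem 6.** *Let $2\le t\le k$ and $t-1\le w\le k-1$. For every mask and almost every outcome with $\max_a\alpha_a\le1/(k-w)$,*
$$\frac1\beta\le k\Big(\frac{Cw}{t}\Big)^{t-1}. \tag{8}$$
*Conversely, SHM achieves $\max_a\alpha_a\le1/(k-w)$ and $1/\beta\ge k\,(w/(8t))^{t-1}$. Therefore*
$$\inf\Big\{\Lambda:\ \eta\le\ln\frac k{k-w}\Big\}=(t-1)\ln\frac{tk}{w}+O(t), \tag{9}$$
*with an absolute implied constant.*

*Proof.* By (7), every gap has posterior mean at most $w$. By Markov's inequality, the tuples counted in Lemma 4 have posterior probability at least $1/2$. This gives (8).

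For the converse, take $h=\lfloor(w+1)/t\rfloor\ge w/(2t)$. Then
$$(N-t+1)h\ge k-th+1\ge k-w.$$
Also $N-t+1\ge N/t$ and $Nh\ge k/2$. Hence $1/\beta\ge kh^{t-1}/(2t)$, and $2t\le4^{t-1}$ gives the stated bound. Finally, (9) follows from $(k/e)^t\le(k)_t\le k^t$. □

Taking $w=k-1$ removes the single-task constraint. The optimal joint leakage is then $t\ln t+O(t)$, however large the grid is.

### 5.3 Single-Task Leakage of Oblivious Masks

We compare the true tuple with a second sample from the posterior. Both must look like random samples of $[k]$. We first make this precise for a family of test sets.

Fix $1\le m\le t/2$. For $\theta\in\mathbb R^m$, put
$$\psi_\theta(j)=\max_{b\le m}(2M_{bj}-\theta_b).$$
The *$\theta$-order* sorts $[k]$ by increasing $\psi_\theta$, breaking ties by index. Let $\mathcal V$ consist of the sets $\{j:\psi_\theta(j)>\psi_{\theta'}(j)\}\cap F$, where $\theta,\theta'\in\mathbb R^m$ and $F$ is a final segment of the $\theta$-order. This family depends only on the first $m$ rows of $M$. Define
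$$\Delta(M,x)=\max_{V\in\mathcal V}\left|\frac{|\{a>m:x_a\in V\}|}{t-m}-\frac{|V|}k\right| .$$

**Lemma 5.** *For an oblivious mask, $\mathbb E\Delta\le C\sqrt{m\ln t/t}$.*

*Proof.* Condition on $G$ and $x_1,\dots,x_m$, which fixes $\mathcal V$. Consider at most $t$ indices $j$. Their $\theta$-order, and whether $\psi_\theta(j)>\psi_{\theta'}(j)$, depend only on comparisons among at most $2mt$ affine functions of $(\theta,\theta')\in\mathbb R^{2m}$. Any $P$ affine functions on $\mathbb R^{D}$ have at most $(2P+1)^D$ sign vectors. Hence $\mathcal V$ has $t^{O(m)}$ different traces on these indices.

We use the Vapnik–Chervonenkis inequality [14, Ch. 3]. If a family has at most $\Pi$ traces on any $s$ points, then for $s$ independent samples the expected largest difference between frequency and probability is at most $C\sqrt{\ln(2\Pi)/s}$.

The same bound holds for uniform sampling without replacement. To see this, extend the support of the independent sample uniformly to $s$ distinct points. Given the resulting set, each of its points has expected multiplicity one, so Jensen's inequality applies.

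The indices $x_{m+1},\dots,x_t$ are such a sample from $[k]\setminus\{x_1,\dots,x_m\}$. Replacing this population by $[k]$ changes probabilities by at most $m/k\le m/t$. □

**Theorem 7.** *For $2\le t\le k$, every oblivious mask satisfies*
$$\mathbb E\alpha_a\ge\max\Big\{\frac3{2k-1},\ \frac ck\Big(\frac t{\ln t}\Big)^{1/5}\Big\}\quad\text{for all }a. \tag{10}$$
*Hence the infimum of $\bar\eta$ over oblivious masks is $\Theta(\ln t)$, with absolute implied constants.*

*Proof.* The tasks are exchangeable, so $Q=k\,\mathbb E\alpha_a\ge1$ does not depend on $a$.

*The first bound.* The proof of Lemma 3(ii) applies to any three indices of $G$. Since $(x_1,x_2)$ is uniform given $G$,
$$\mathbb E\gamma_{12}\ge1+\binom k3\Big/\binom k2=\frac{k+1}3 .$$
By (7), $\mathbb E[1/\alpha_1]\le(2k-1)/3$. Jensen's inequality gives the first bound.

*A second posterior sample.* Given $M$, draw $x'$ from the posterior, independently of $x$. Put $\delta_a=M_{a,x_a}$ and $\delta'_a=M_{a,x'_a}$. Let $\psi$ and $\psi'$ be the functions $\psi_\theta$ for $\theta=(\delta_1,\dots,\delta_m)$ and $\theta=(\delta'_1,\dots,\delta'_m)$. By (4), for $a>m$,
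$$\psi(x_a)<\delta_a,\qquad\psi'(x'_a)<\delta'_a. \tag{11}$$
Call a task $a>m$ *good* if
$$\psi(x'_a)\ge2\delta'_a-\delta_a\quad\text{and}\quad\psi'(x_a)\ge2\delta_a-\delta'_a. \tag{12}$$

The first inequality fails exactly when $x'_a$ lies in
$$B_a=\{j:2M_{aj}-\delta_a>\psi(j)\}.$$
This set depends only on $(M,x)$. It consists of the indices at which $a$ is the strict maximizer of $2M_{bj}-\delta_b$ over $b\in[m]\cup\{a\}$. By exchangeability, $\mathbb E|B_a|\le k/(m+1)$. Therefore
$$\Pr[x'_a\in B_a]\le\mathbb E\min\{1,\alpha_a|B_a|\}\le\mathbb E\sqrt{\alpha_a|B_a|}\le\sqrt{Q/m}.$$
By symmetry between $x$ and $x'$, a task fails to be good with probability at most $2\sqrt{Q/m}$.

*Good tasks move in one direction.* Let $U=\{j:\psi(j)>\psi'(j)\}$. For a good task, (11) and (12) give
$$\delta'_a\ge\delta_a\ \Longrightarrow\ x'_a\in U\ \text{ and }\ \psi(x'_a)>\psi(x_a), \tag{13}$$
$$\delta'_a\le\delta_a\ \Longrightarrow\ x_a\notin U. \tag{14}$$

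Put $r=\lceil8Q\rceil$. If $r>k$, then $Q>k/8\ge t/8$ and we are done. Otherwise, cut the order defined by $\psi$ into $r$ consecutive segments of size at most $2k/r$. Let $V_i\in\mathcal V$ be the part of $U$ lying in segments $i,\dots,r$. By (13) and (14), a good task with $x_a\in V_i$ also has $x'_a\in V_i$.

Say that $a$ *enters* $V_i$ if $x_a\notin V_i$ and $x'_a\in V_i$. The number of tasks that enter exceeds the number that leave by at most $(t-m)(\Delta(M,x)+\Delta(M,x'))$, and no good task leaves. The pairs $(M,x)$ and $(M,x')$ have the same distribution. So, by Lemma 5, a uniformly chosen $a>m$ enters $V_i$ with probability at most
$$\xi=2\sqrt{Q/m}+C\sqrt{m\ln t/t}.$$

*The second bound.* By symmetry, $\Pr[\delta'_a\ge\delta_a]\ge1/2$. Suppose that this event holds, $a$ is good, and $a$ enters no $V_i$. Then (13) places $x'_a$ in the same segment as $x_a$. That segment depends only on $(M,x)$, so this has probability at most $(2k/r)\,\mathbb E\alpha_a\le1/4$. Hence
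$$\tfrac12\le(r+1)\xi+\tfrac14,\qquad\text{and so}\qquad\xi\ge\frac1{40Q}.$$

Take $m=\lceil160^2Q^3\rceil$. If $m>t/2$, then $Q\ge ct^{1/3}$. Otherwise $2\sqrt{Q/m}\le1/(80Q)$, so $C\sqrt{m\ln t/t}\ge1/(80Q)$. This gives $Q^5\ge ct/\ln t$ and proves (10).

The two bounds in (10) together imply $\bar\eta\ge c\ln t$ for all $t\ge2$. Theorem 3 gives the upper bound. □

### 5.4 Joint Leakage of Oblivious Masks

Define $F_1(s)=1$ and $F_t(s)=\sum_{r=1}^sF_{t-1}(r)/r$. By induction, $F_t(s)/s$ is nonincreasing in $s$, since it is a running average of a nonincreasing sequence. Expanding the recursion gives
$$F_t(k)=\sum_{k\ge r_1\ge\dots\ge r_{t-1}\ge1}\frac1{r_1\cdots r_{t-1}}\ge\frac{(\ln k)^{t-1}}{(t-1)!}. \tag{15}$$

In the next lemma, tuples may contain repeated indices.

**Lemma 6.** *There is a randomized guessing rule with the following property. For every positive definite matrix $G$ indexed by a finite set $J$,*
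$$\sum_{x\in J^t}\Pr[\text{the rule outputs }x\text{ from rows }x_1,\dots,x_t\text{ of }G]\ge F_t(|J|).$$

*Proof.* For $t=1$, guess uniformly.

For $t\ge2$, partition $J$ into classes on which the first observed row is constant. Put $S=\sum_PF_{t-1}(|P|)$, summed over these classes. Choose a class $P$ with probability $F_{t-1}(|P|)/S$, and guess $x_1$ to be a uniform element $i$ of it. Then apply the rule for $t-1$ to the other rows, restricted to
$$P'=\{j\in J:M_{1j}=M_{2i}\}.$$
If $P'$ is empty, guess arbitrarily.

Fix $x_1=y$, and let $s_y$ be the size of the class containing $y$. The first guess is correct with probability $F_{t-1}(s_y)/(Ss_y)$. In that case, symmetry of $G$ shows that $P'$ is the class containing $x_2$. Count only the tuples with $x_2,\dots,x_t$ in a common class. By induction, the success probabilities of the recursive calls sum to at least $S$. The total is therefore at least
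$$\sum_{y\in J}F_{t-1}(s_y)/s_y .$$

If $j\ne y$ and $G_{yj}=G_{yy}$, then $G_{jj}>G_{yy}$ by positive definiteness. So the index $y$ with the $r$-th largest diagonal entry has $s_y\le r$. Since $F_{t-1}(s)/s$ is nonincreasing, the total is at least $F_t(|J|)$. □

**Theorem 8.** *For $2\le t\le k$, every oblivious mask satisfies*
$$e^{\bar\Lambda}\ge\frac{(\ln k)^{t-1}}{t!\,(t-1)!}.$$
*Hence, for fixed $t\ge2$ and $k\to\infty$, the infimum over oblivious masks satisfies*
$$(t-1)\ln\ln k-O_t(1)\le\inf\bar\Lambda\le(t^2+t)\ln\ln k+O_t(1). \tag{16}$$

*Proof.* Fix the distribution of $G$. Let $\Gamma_r$ be $(k)_r$ times the best probability of guessing $r$ distinct uniform indices from their rows, so that $\Gamma_t=e^{\bar\Lambda}$. For $r\le t$ we have $\Gamma_r\le\Gamma_t$, because the platform can guess the first $r$ indices optimally and the others uniformly.

Average Lemma 6 over $G$, and group the tuples by which coordinates are equal. A pattern with $r$ distinct indices contributes at most $\Gamma_r$, and there are at most $t!$ patterns. Hence $F_t(k)\le t!\,\Gamma_t$. Now apply (15) and Theorem 4. □

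## 6 Numerical Evaluation

The values in this section come from the formulas above, not from simulations.

**Evaluation of Single-Task Privacy:** The experiments in [1] use 50 tasks and $10\le k\le20$. Under the uniform prior, the expected number of empty rows is at most $z=k(1-50/k^2)^k$. By Theorem 5 and Jensen's inequality, the platform locates a given task with probability at least $1/(1+z)$, whatever the mask.

TABLE 1: Probability of locating a given task among 50

| $k$ | 10 | 15 | 20 |
|---|---|---|---|
| Level stated in [1] | 0.100 | 0.067 | 0.050 |
| Lower bound for every mask | 0.99 | 0.74 | 0.41 |

**Evaluation of the Trade-off:** Table 2 evaluates (3) for $k=100$ and $t=5$. No mask can leave more than 96 candidates for one task, or more than $\binom{100}5\approx7.5\times10^7$ for the tuple.

TABLE 2: Equally likely candidates under SHM

| Block size $h$ | 1 | 2 | 5 | 10 | 20 |
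|---|---|---|---|---|---|
| One task | 96 | 92 | 80 | 60 | 20 |
| All tasks | 96 | 1,472 | 50,000 | 600,000 | 3,200,000 |

## 7 Conclusion

We studied the best privacy that RMM can give with one shared mask and a uniform prior. Over all masks, we found the exact single-task optimum and, up to an additive $O(t)$, its trade-off with joint leakage. For oblivious masks, we found the order of the single-task min-entropy leakage and, for fixed $t$, of the joint one. When two rows are occupied, no mask is as private as uploading only the columns, which would give the matching test of [1] the same answers as a generic mask.

We did not determine the leading constants in Theorems 7 and 8. Nor did we determine the worst-case optimum for oblivious masks with infinite support, although our lower bounds apply to it.

## References

[1] H. Wang, Y. Yang, E. Wang, X. Liu, J. Wei, and J. Wu, "Bilateral privacy-preserving worker selection in spatial crowdsourcing," *IEEE Transactions on Dependable and Secure Computing*, 2023.

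[2] J. Ni, K. Zhang, Q. Xia, X. Lin, and X. S. Shen, "Enabling strong privacy preservation and accurate task allocation for mobile crowdsensing," *IEEE Transactions on Mobile Computing*, vol. 19, no. 6, pp. 1317–1331, 2020.

[3] W. Jin, M. Xiao, M. Li, and L. Guo, "If you do not care about it, sell it: Trading location privacy in mobile crowd sensing," in *Proc. IEEE INFOCOM*, 2019.

[4] B. Zhao, S. Tang, X. Liu, X. Zhang, and W. Chen, "iTAM: Bilateral privacy-preserving task assignment for mobile crowdsensing," *IEEE Transactions on Mobile Computing*, vol. 20, no. 12, pp. 3351–3366, 2021.

[5] W. K. Wong, D. W. Cheung, B. Kao, and N. Mamoulis, "Secure kNN computation on encrypted databases," in *Proc. ACM SIGMOD*, 2009.

[6] B. Yao, F. Li, and X. Xiao, "Secure nearest neighbor revisited," in *Proc. IEEE ICDE*, 2013.

[7] Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal, "LoRA and privacy: When random projections help (and when they don't)," arXiv:2601.21719, 2026.

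[8] A. Cohen, R. G. L. D'Oliveira, and A. Sprintson, "Low-rank masking for single-server matrix multiplication," arXiv:2609.18876, 2026.

[9] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Transactions on Information Theory*, 2023.

[10] G. Smith, "On the foundations of quantitative information flow," in *Proc. FoSSaCS*, 2009.

[11] B. Sturmfels and A. Zelevinsky, "Maximal minors and their leading terms," *Advances in Mathematics*, vol. 98, pp. 65–112, 1993.

[12] L. S. Shapley, "Complements and substitutes in the optimal assignment problem," *Naval Research Logistics Quarterly*, vol. 9, pp. 45–48,1962.

[13] R. J. McCann, "Existence and uniqueness of monotone measure-preserving maps," *Duke Mathematical Journal*, vol. 80, pp. 309–323, 1995.

[14] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.
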